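# OPPOSITE CALIBRATION DIRECTIONS FROM A TRIANGLE COUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph filters can smooth or sharpen node scores, and the spectrum of the labels is a natural guide to that choice. Anonymous (2026) proved that this guide is insufficient: two balanced labelings of one regular graph can share their spectral energies, initial margin distribution, and initial risk while favoring opposite directions. Their proof tabulates autocorrelations and margin derivatives for two 18-bit strings. We give a shorter proof without these tables. Each of our labelings is the sum of an eigenvector of the propagation matrix with eigenvalue 1/2 and a vector in its kernel, which gives all the matching conditions at once. Smoothing then improves a nonzero margin, to first order, exactly when its node lies in fewer than five triangles. This count is three for one labeling and six for the other. The argument proves the full statement and extends it from a bounded interval of noise levels to all positive noise levels.

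## 1 INTRODUCTION

Graph convolution classifies a node using features averaged over its neighborhood (Kipf & Welling, 2017). Averaging reduces noise, but it also brings the class means closer together. Further smoothing can therefore help or hurt (Keriven, 2022; Wu et al., 2023). Signed spectral calibration (Anonymous, 2026) leaves the choice to training: it applies a first-order Laplacian filter whose learned coefficient may have either sign.

The main theoretical result behind this design is Proposition 3 of Anonymous (2026). It states that the beneficial sign cannot be recovered from the label spectral energies, even together with the initial distribution of standardized margins. The only earlier proof we know is the original one, which checks two particular labelings of an 18-cycle by enumeration. We ask whether the matching conditions and the opposite signs can instead be read off from the structure of an example.

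Our approach is to make the signal behave identically in the two tasks and let only the noise differ. After one aggregation, each labeling retains signal on half of the nodes and has none on the other half. Smoothing shrinks this signal at the same rate in both tasks. It removes noise faster, however, in the half with fewer triangles. Our contributions are:

- We prove Proposition 3 of Anonymous (2026) in full from two eigenvector identities and a triangle count. The proof invokes no result of that paper and treats all graph sizes in the family together.
- We obtain opposite directions at every noise level. We also show that the wrong sign increases risk at every admissible nonzero strength.
- We recover, on the same example, the consequence that reconstruction error and Dirichlet energy can fall while classification risk rises.

## 2 BACKGROUND

**Signed calibration.** We use the model of Anonymous (2026). Let $G$ be a simple $d$-regular graph with $N$ nodes and adjacency matrix $A$. Its propagation matrix and Laplacian are

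$$P=\frac{A+I}{d+1},\qquad L=I-P.$$

A labeling $y\in\{-1,+1\}^N$ is *balanced* if its entries sum to zero. The features are $x=y+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The prediction is $\operatorname{sign}(z(\tau))$, where

$$z(\tau)=H_\tau x,\qquad H_\tau=(I-\tau L)P=P+\tau(P^2-P). \tag{1}$$

The coefficient $\tau\in(-1,1)$ smooths when positive and sharpens when negative.

**Spectral energy and risk.** The spectral energy of $y$ at frequency $\mu$ is $p_y(\mu)=\|\Pi_\mu y\|_2^2$, where $\Pi_\mu$ is the orthogonal projection onto $\ker(L-\mu I)$. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Since each score is Gaussian, the standardized margins $\gamma_i$ determine the expected misclassified fraction $R_y$:

$$\gamma_i(\tau)=\frac{y_i\,\mathbb E z_i(\tau)}{\sqrt{\operatorname{Var}z_i(\tau)}},\qquad R_y(\tau)=\frac1N\sum_i\Phi(-\gamma_i(\tau)). \tag{2}$$

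**Denoising and local structure.** Keriven (2022) exhibits benefits of finite smoothing, while Wu et al. (2023) separate its mixing and denoising effects. Rubin et al. (2025) study node-level signal-to-noise ratios. Closest to our mechanism, Chen et al. (2025) express the variance after convolution through weighted walks and show that an attached cycle slows its decay. Le & Weber (2026) use triangle-based edge weights to improve denoising on regular graphs.

The competition between signal and noise and the role of short cycles are thus known ideas. So are Laplacian eigenvectors built from local cancellations, including those with entries in $\{-1,0,1\}$ (Merris, 1998; Caputo et al., 2018). Our contribution is an example that combines them to satisfy all the matching conditions.

## 3 OPPOSITE DIRECTIONS ON A FOUR-ROW GRAPH

### 3.1 CONSTRUCTION

**Graph.** Fix an even $n\ge14$. The graph $G_n$ has nodes $(r,j)\in\{1,2,3,4\}\times\mathbb Z_n$, arranged in four rows and $n$ columns. Make each column a clique. Within row $r$, join $j$ to $j\pm1$ and $j\pm h_r$, where

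$$h_1=h_2=4,\qquad h_3=h_4=2.$$

Every node has three column neighbors and four row neighbors. The columns and the steps $\pm1$ connect all nodes. Hence $G_n$ is a connected 7-regular graph with $N=4n$.

**Labelings.** Each labeling is constant along two rows and alternates along the other two:

| Row | $h_r$ | $y^{\mathrm A}(r,j)$ | $y^{\mathrm B}(r,j)$ |
|:-:|:-:|:-:|:-:|
| 1 | 4 | $+1$ | $+(-1)^j$ |
| 2 | 4 | $-1$ | $-(-1)^j$ |
| 3 | 2 | $+(-1)^j$ | $+1$ |
| 4 | 2 | $-(-1)^j$ | $-1$ |

### 3.2 RISK RESPONSE

**Theorem 1 (Matched tasks with opposite directions).** *For every even $n\ge14$ and every $\sigma>0$, the labelings $y^{\mathrm A}$ and $y^{\mathrm B}$ of the connected regular graph $G_n$ are balanced. They have the same $p_y(\mu)$ for all $\mu$, the same empirical distribution of the margins $\gamma_i(0)$, and the same risk $R_y(0)$. With $a=\sqrt2/\sigma$,*

$$R'_{y^{\mathrm A}}(0)=-\frac{a\varphi(a)}{32}\;<\;0\;<\;\frac{a\varphi(a)}{64}=R'_{y^{\mathrm B}}(0). \tag{3}$$

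Since $n$ is arbitrarily large, this is Proposition 3 of Anonymous (2026) with noise interval $(0,\infty)$. Appendix A.1 gives the proof. The harm from choosing the wrong sign also persists away from zero.

**Corollary 1 (The wrong sign hurts at every strength).** *For all $\sigma>0$ and $0<\tau<1$,*

$$R_{y^{\mathrm A}}(-\tau)>R_{y^{\mathrm A}}(0),\qquad R_{y^{\mathrm B}}(\tau)>R_{y^{\mathrm B}}(0).$$

Consider a deterministic rule that selects $\tau\in(-1,1)$ from the graph, the noise level, and the matched statistics. It must either return zero or increase the risk of one of the two tasks.

The example also gives a counterpart of the reconstruction corollary in Anonymous (2026). Write $M_y(\tau)=N^{-1}\mathbb E\|z(\tau)-y\|_2^2$ for the reconstruction error and $\mathcal E(z)=\frac12z^\top Lz$ for the Dirichlet energy.

**Corollary 2 (Better reconstruction with worse classification).** *Let $\sigma\ge1$. Then $M'_{y^{\mathrm A}}(0)=M'_{y^{\mathrm B}}(0)<0$. Every sufficiently small $\tau>0$ lowers the reconstruction error and expected Dirichlet energy in both tasks, while lowering the risk for $y^{\mathrm A}$ and raising it for $y^{\mathrm B}$.*

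Both corollaries are proved in Appendix A.2.

## 4 COMPARISON WITH THE CYCLE PROOF

**Required calculations.** Table 1 lists what each argument must check. In our example, all nonzero margins within a task have the same value and derivative at zero. There is no need to weigh gains at some nodes against losses at others, which is also why the restriction on $\sigma$ disappears.

Table 1: Ingredients of the two proofs.

| Claim | Anonymous (2026), Appendix A.5 | This paper |
|---|---|---|
| Equal spectral energies | Two length-18 autocorrelations and a Fourier transform | $Pu=u/2$ and $Pw=0$ |
| Equal initial margins | Neighbor-disagreement counts for both strings | The same two identities |
| Opposite derivatives | 36 node derivatives collected in six sums, then a Gaussian density comparison | Triangle counts $3<5<6$ |
| Arbitrarily large graphs | Periodic repetition | No separate step |
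| Noise range | $0<\sigma<\sqrt{4/(3\log(3/2))}$ | All $\sigma>0$ |

**Mechanisms.** The cycle has degree two and is vertex-transitive. Neither property is part of the proposition, and our graph has neither. On the cycle, the sign depends on how margin changes are distributed among nodes. On $G_n$, it depends on how quickly noise is removed where the signal survives.

## 5 CONCLUSION

We gave a short proof that label spectral energies and initial margin distributions do not determine whether to smooth or sharpen. Two eigenvector identities match the tasks, and a triangle count separates them at every noise level. The result concerns one linear calibration step with independent Gaussian noise. We have not examined whether triangle counts predict the signs learned by deeper networks.

## AI USE STATEMENT

An AI system produced the construction, proofs, and text of this paper.

## REPRODUCIBILITY STATEMENT

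Sections 2 and 3 specify the model and the example. Every calculation in Appendix A can be checked by hand, and no software is required.

## A THEORETICAL ANALYSIS

Appendix A.1 contains the whole proof of Theorem 1. Appendix A.2 deduces the corollaries from the same formulas.

### A.1 OPPOSITE DIRECTIONS

*Proof of Theorem 1.* Let $y$ be either labeling, and let $S$ be the set of $N/2$ nodes in its two constant rows. Write $y=u+w$, with $u$ supported on $S$ and $w$ on its complement.

**Step 1: signal.** Both $u$ and $w$ sum to zero on every column, so $y$ is balanced. At any node, $A+I$ adds the column sum to the values at the four row neighbors. For $u$, all four values equal the node's own. For $w$, the values at offsets $\pm1$ cancel those at the even offsets $\pm h_r$. Since $P=(A+I)/8$,

$$Pu=\tfrac12u,\qquad Pw=0,\qquad\text{and hence}\qquad H_\tau y=\tfrac12\left(1-\tfrac\tau2\right)u. \tag{4}$$

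For both labelings, therefore, $p_y(1/2)=\|u\|_2^2=N/2$, $p_y(1)=\|w\|_2^2=N/2$, and $p_y$ vanishes elsewhere.

**Step 2: noise.** Let $t_i$ be the number of triangles containing node $i$. Counting closed walks gives $A_{ii}=0$, $(A^2)_{ii}=7$, and $(A^3)_{ii}=2t_i$. Thus $(P^2)_{ii}=1/8$ and $(P^3)_{ii}=(22+2t_i)/512$. The variance of $z_i(\tau)$ is $\sigma^2v_i(\tau)$, where

$$\begin{aligned}v_i(\tau)=(H_\tau^2)_{ii}&=(P^2)_{ii}+2\tau(P^3-P^2)_{ii}+O(\tau^2)\\&=\frac18\left(1-\frac{21-t_i}{16}\,\tau+O(\tau^2)\right).\end{aligned} \tag{5}$$

This polynomial is positive for every $\tau$, because $H_\tau$ is symmetric with $(H_\tau)_{ii}=1/8$. By (4), $\gamma_i(\tau)=0$ for $i\notin S$. For $i\in S$, Equations (4) and (5) give

$$\gamma_i(\tau)=a\,\frac{1-\tau/2}{\sqrt{8v_i(\tau)}}=a\left(1+\frac{5-t_i}{32}\,\tau+O(\tau^2)\right). \tag{6}$$

In both tasks, half of the initial margins equal $0$ and half equal $a$. By (2), the initial risks agree as well.

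**Step 3: triangles.** A row neighbor and a column neighbor of a node are never adjacent, since they differ in both coordinates. Every triangle therefore lies within a column or a row. Each node lies in three triangles of its column.

In a row with $h_r=h$, the six pairs among the offsets $\pm1,\pm h$ have differences

$$2,\quad h-1,\quad h-1,\quad h+1,\quad h+1,\quad 2h.$$

These are at most $8<n-4$, so a pair is adjacent exactly when its difference is $1$ or $h$. No pair qualifies for $h=4$, and exactly the first three qualify for $h=2$. On $S$, we thus have $t_i=t$, with $t=3$ for $y^{\mathrm A}$ and $t=6$ for $y^{\mathrm B}$. Differentiating (2) and using (6) yields

$$R_y'(0)=-\frac12\,\varphi(a)\,a\,\frac{5-t}{32}=\frac{a\varphi(a)}{64}\,(t-5),$$

which is (3). □

### A.2 CONSEQUENCES

*Proof of Corollary 1.* The function $\sqrt{v_i(\tau)}=\|(H_\tau)_{i:}\|_2$ is the norm of an affine function of $\tau$. It is therefore convex and lies above its tangent at zero. By (5),

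$$\sqrt{8v_i(\tau)}\;\ge\;1-\frac{21-t_i}{32}\,\tau\;=\;1-\frac\tau2+\frac{t_i-5}{32}\,\tau.$$

If $|\tau|<1$ and $(t-5)\tau>0$, the first equality in (6) gives $\gamma_i(\tau)<a$ throughout $S$. The other margins remain zero, so the risk strictly increases. Take $t=3$ and $t=6$. □

*Proof of Corollary 2.* By (4), $H_\tau y-y=-\frac{2+\tau}{4}u-w$. For either labeling,

$$M_y(\tau)=\frac{(2+\tau)^2}{32}+\frac12+\frac{\sigma^2}{N}\sum_iv_i(\tau).$$

The average of $t_i$ over all nodes is $9/2$. Equation (5) then gives $M_y'(0)=(32-33\sigma^2)/256$, which is negative for $\sigma\ge1$.

Since $z(\tau)=(I-\tau L)Px$, the expected Dirichlet energy is a quadratic polynomial in $\tau$, and

$$\frac{d}{d\tau}\,\mathbb E\,\mathcal E(z(\tau))\Big|_{\tau=0}=-\mathbb E\|LPx\|_2^2\le-\|LPy\|_2^2=-\frac{\|u\|_2^2}{16}<0.$$

The claims about classification risk follow from (3). □
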